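# Approximation of the min-max (regret) assignment and min-max matching problems with many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assignment and matching problems with $K$ cost scenarios, where $K$ is part of the input and costs are nonnegative. We approximate the min-max and min-max regret assignment problems within $O(\log K)$ in deterministic time $K^{O(K)}N^{O(1)}$, where $N$ is the input length. A bound on one further cost, written in binary and of arbitrary sign, can be met exactly at the same time. For min-max perfect matching in arbitrary graphs on $n$ vertices, we obtain the ratio $O(\sqrt{n\log n}+\log K)$ in expected polynomial time.

**Keywords:** assignment problem, perfect matching, min-max, min-max regret, approximation, fixed-parameter algorithm.

## 1 Introduction

When the costs of an optimization problem are uncertain, they are often described by a list of $K$ *scenarios*. The min-max criterion evaluates a solution by its largest cost over the list. The min-max regret criterion first subtracts, in each scenario, the optimal value of that scenario.

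Aissi, Bazgan and Vanderpooten [1] proved that both versions of the assignment problem are strongly *NP*-hard when $K$ is unbounded. Their reduction from shortest path preserves values, so lower bounds on approximation pass from paths to assignments, and hence to perfect matchings in arbitrary graphs. It gives no algorithm for the last two problems.

The standard guarantee for these problems is the ratio $K$, obtained by averaging the scenarios [2]. For constant $K$, Papadimitriou and Yannakakis [14] obtain a randomized approximation scheme for multiobjective matching from exact matching. A deterministic algorithm for bipartite exact matching has been announced by Du [8]. This approach puts $K$ in the exponent of the running time. Combined with scenario aggregation [7], it only divides the ratio $K$ by a constant in polynomial time.

More is known for min-max shortest path. Kasperski and Zieliński [12] obtain the ratio $O(\sqrt{n\log K/\log\log K})$ in polynomial time. They point out that the comparable result for assignments, due to Arora, Frieze and Kaplan [3], leaves some vertices unmatched. Li, Xu and Zhang [13] obtain $O(\log n\log K)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [6] prove a lower bound of $\tilde\Omega(\log^2N)$ for quasi-polynomial algorithms on series-parallel instances of size $N$, unless $NP\subseteq\bigcap_{\delta>0}DTIME(2^{n^\delta})$. By [1], this lower bound also holds for assignments.

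We prove two results.

- The min-max and min-max regret assignment problems are approximable within $O(\log K)$ in time $K^{O(K)}N^{O(1)}$, where the exponent of $N$ does not depend on $K$. Under the assumption of [6], no quasi-polynomial algorithm reaches this ratio. Our algorithm can also respect a bound on one further cost exactly, as in the one-exact approximation of [11].
- The min-max perfect matching problem in arbitrary graphs is approximable within $O(\sqrt{n\log n}+\log K)$ in expected polynomial time. No vertex is left unmatched.

We know of no earlier algorithm with either guarantee. These results fall short of a full answer in two respects. We do not obtain an approximation scheme running in time $f(K,\varepsilon)N^{O(1)}$, and we do not treat the regret criterion in nonbipartite graphs.

Several tools come from earlier work. El Maalouly [10] searches for alternating cycles under one budget by dynamic programming. Geometric rounding of cost vectors is standard [14], and exponential potentials are standard in load balancing [4]. Sampling edges and taking a union bound over dual solutions is used by Assadi [5] for maximum matching in the streaming model.

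Section 2 defines the problems. Section 3 reduces the improvement of an assignment to the search for a cycle. Section 4 applies this reduction to the assignment problems, and Section 5 deals with arbitrary graphs. Section 6 lists open questions.

## 2 Preliminaries

All graphs are simple and have a perfect matching. They need not be complete. A perfect matching of a bipartite graph is called an *assignment*. The scenarios $c^1,\dots,c^K$, with $K\ge2$, are nonnegative integer vectors indexed by the edges. For a set of edges $a$ and a vector $c$, let $val(a,c)=\sum_{e\in a}c_e$. The maximum regret of an assignment $a$ is

$$R_{max}(a)=\max_k\Big\{val(a,c^k)-\min_{a'}val(a',c^k)\Big\},$$

where $a'$ ranges over all assignments.

MIN-MAX ASSIGNMENT

**Input:** A bipartite graph with sides $V_1,V_2$ of size $n\ge2$, and scenarios $c^1,\dots,c^K$.

**Output:** An assignment $a$ minimizing $\max_k val(a,c^k)$.

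MIN-MAX REGRET ASSIGNMENT

**Input:** As above.

**Output:** An assignment $a$ minimizing $R_{max}(a)$.

BUDGETED ASSIGNMENT

**Input:** As above, together with positive rational budgets $b_1,\dots,b_K$, an integer cost vector $d$ of arbitrary sign, and an integer $D$.

**Question:** Is there an assignment $a$ with $val(a,d)\le D$ and $val(a,c^k)\le b_k$ for all $k$?

MIN-MAX PERFECT MATCHING

**Input:** A graph $G=(V,E)$ on $n\ge2$ vertices, and scenarios $c^1,\dots,c^K$.

**Output:** A perfect matching $a$ minimizing $\max_k val(a,c^k)$.

We write $opt$ for the optimal value of the instance under consideration.

## 3 Reduction from assignments to cycles

Consider an instance of BUDGETED ASSIGNMENT. Delete every edge $e$ with $c^k_e>b_k$ for some $k$. If no assignment remains, the answer is negative. Otherwise define rounded costs

$$g^k_e=\lfloor n\,c^k_e/b_k\rfloor\in\{0,\dots,n\}.$$

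An assignment that respects the budgets has $val(a,g^k)\le n$ for all $k$. Conversely, every assignment satisfies

$$val(a,c^k)\le b_k\left(\frac{val(a,g^k)}{n}+1\right).\tag{1}$$

Given an assignment $a$, let $G_a$ be the digraph in which the edges of $a$ point from $V_2$ to $V_1$ and all other edges point from $V_1$ to $V_2$. By a *cycle* we mean a simple directed cycle. For each cycle $Z$ of $G_a$, the symmetric difference $a\triangle Z$ is an assignment. For each assignment $a^*$, the set $a\triangle a^*$ consists of at most $n$ disjoint cycles of $G_a$.

For a walk $W$ in $G_a$, let $in_k(W)$ be the total $g^k$-cost of its arcs outside $a$, and let $out_k(W)$ be that of its arcs in $a$. Arcs are counted with multiplicity. Let $in(W)=(in_1(W),\dots,in_K(W))$.

The first result finds a cycle of negative weight that adds little cost in every scenario.

**Proposition 1.** *Let $w$ be rational arc weights on $G_a$ and let $\theta>0$. Suppose that some cycle $Z^*$ satisfies $w(Z^*)\le-\theta$ and $in_k(Z^*)\le n$ for all $k$. Then one can find a cycle $Z$ with*

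$$w(Z)\le-\frac{\theta}{4n}\qquad\text{and}\qquad in_k(Z)\le2n\quad\text{for all }k,$$

*in time $K^{O(K)}$ times a polynomial in the length of the data.*

**Proof.** Put $h=\lceil\log_2 2n\rceil$ and $q=1+\frac1{2(h+1)}$. Then $2n\le2^h<4n$ and $q^{h+1}<2$.

Let $\langle t\rangle$ be the smallest element of $\{0,1,q,q^2,\dots\}$ that is at least $t$. If $t=0$ or $t\ge1$, then $t\le\langle t\rangle\le qt$. We round vectors coordinate by coordinate. Let $\Lambda$ be the set of elements of $\{0,1,q,q^2,\dots\}$ that are at most $2n$. It has $O(h^2)$ elements.

We build tables $T_0,\dots,T_h$. For vertices $u,v$ and a *label* $\lambda\in\Lambda^K$, the entry $T_j(u,v,\lambda)$ is either empty or a walk from $u$ to $v$.

- Table $T_0$ contains each walk $W$ with zero or one arc, under the label $\langle in(W)\rangle$.
- To build $T_j$, concatenate every pair of walks $T_{j-1}(u,z,\lambda)$ and $T_{j-1}(z,v,\lambda')$, and give the result the label $\langle\lambda+\lambda'\rangle$. Discard it if this label is outside $\Lambda^K$. For each entry, keep a candidate of minimum weight.

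We claim the following.

(a) A walk stored in $T_j$ under the label $\lambda$ has at most $2^j$ arcs, and its vector $in$ is at most $\lambda$.

(b) Let $W$ be a walk from $u$ to $v$ with at most $2^j$ arcs and with $in_k(W)\le n$ for all $k$. Then some entry $T_j(u,v,\lambda)$ with $\lambda\le q^{j+1}in(W)$ has weight at most $w(W)$.

Claim (a) follows by induction, because labels are rounded up. Claim (b) is clear for $j=0$. For $j\ge1$, cut $W$ into two walks of at most $2^{j-1}$ arcs each. By induction they have corresponding entries, with total weight at most $w(W)$ and with labels satisfying $\lambda+\lambda'\le q^j\,in(W)$. The label of their concatenation is at most $q^{j+1}in(W)$, so it belongs to $\Lambda^K$. This proves (b).

Take a closed walk of minimum weight in $T_h$. By (b) applied to $Z^*$, its weight is at most $-\theta$. By (a), it decomposes into fewer than $4n$ cycles. One of them has weight at most $-\theta/(4n)$. Since rounded costs are nonnegative, this cycle satisfies $in_k\le2n$ for all $k$.

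The computation uses $O(hn^3|\Lambda|^{2K})$ concatenations. Finally,

$$h^{4K}\le(4K)!\,e^h\le(4K)!\,(4n)^2,$$

so $|\Lambda|^{2K}\le K^{O(K)}n^2$. □

We now choose arc weights that measure progress in all scenarios at once. Put $\mu=\frac1{32n}$ and $\beta=1+\mu$, so that $2\le\beta^{32n}\le e$. For an assignment $a$, define

$$L_k=val(a,g^k),\qquad L=\max\{32n,L_1,\dots,L_K\},\qquad\Phi(a)=\sum_{k=1}^K\beta^{L_k}.$$

For a walk $W$ in $G_a$, define

$$p_a(W)=\sum_{k=1}^K\beta^{L_k}\left(2\mu\,in_k(W)-\frac{out_k(W)}{2L}\right).$$

This is a sum of rational arc weights of polynomial length.

**Proposition 2.** *For every assignment $a$, we have:*

(i) *if $Z$ is a cycle of $G_a$ with $in_k(Z)\le2n$ for all $k$, then $\Phi(a\triangle Z)\le\Phi(a)+p_a(Z)$;*

(ii) *if $a^*$ respects the budgets and $Z_1,\dots,Z_r$ are the cycles of $a\triangle a^*$, then $\sum_ip_a(Z_i)\le\frac1{16}\Phi(a)$;*

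(iii) *if, in addition, $\Phi(a)\ge2K^3$, then $\sum_ip_a(Z_i)\le-\frac3{16}\Phi(a)$.*

**Proof.** (i) Fix $k$, and put $s=in_k(Z)$ and $t=out_k(Z)$. Since $(\beta^s-1)(\beta^{-t}-1)\le0$,

$$\beta^{s-t}-1\le(\beta^s-1)-(1-\beta^{-t}).$$

As $\mu s\le\frac1{16}$, we have $\beta^s-1\le e^{\mu s}-1\le2\mu s$.

The cycle is simple, so $t\le L_k\le L$. The function $x\mapsto1-\beta^{-x}$ is concave, vanishes at $0$, and is at least $\frac12$ at $L$. Hence $1-\beta^{-t}\ge t/(2L)$. Multiplying by $\beta^{L_k}$ and summing over $k$ gives (i).

(ii) For each $k$ we have $\sum_i in_k(Z_i)\le val(a^*,g^k)\le n$. The positive terms of $\sum_ip_a(Z_i)$ therefore total at most $2\mu n\,\Phi(a)=\frac1{16}\Phi(a)$.

(iii) The largest term of $\Phi(a)$ is at least $2K^2>e$. Thus $L=\max_kL_k$ and $\beta^L\ge2K^2\ge\beta^{2n}K^2$. This gives

$$n+\log_\beta K\le L/2.\tag{2}$$

The numbers $\pi_k=\beta^{L_k}/\Phi(a)$ form a probability distribution, whose entropy in base $\beta$ is at most $\log_\beta K$. Therefore

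$$\sum_k\pi_kL_k=\log_\beta\Phi(a)+\sum_k\pi_k\log_\beta\pi_k\ge L-\log_\beta K.$$

Moreover, $\sum_i out_k(Z_i)=val(a\setminus a^*,g^k)\ge L_k-n$. Using (2), we obtain

$$\sum_k\beta^{L_k}\sum_i\frac{out_k(Z_i)}{2L}\ge\Phi(a)\,\frac{L-\log_\beta K-n}{2L}\ge\frac{\Phi(a)}4.$$

Together with the bound on the positive terms, this proves (iii). □

## 4 Bipartite case

We treat the budgeted problem first (Section 4.1), and deduce the results for min-max (Section 4.2) and min-max regret (Section 4.3).

### 4.1 Approximation of BUDGETED ASSIGNMENT

**Theorem 1.** *There is a deterministic algorithm for* BUDGETED ASSIGNMENT, *running in time $K^{O(K)}N^{O(1)}$, that either correctly reports a negative answer or returns an assignment $a$ with*

$$val(a,d)\le D\qquad\text{and}\qquad val(a,c^k)\le(96\log_2K+67)\,b_k\quad\text{for all }k.$$

**Proof.** The algorithm has two phases, each of which repeatedly calls Proposition 1. If a call does not produce a cycle with the stated properties, the algorithm reports a negative answer. We show that this cannot happen when some assignment $a^*$ satisfies all the constraints. The bounds on time and cost use only the properties of the cycles found, so they hold on every instance.

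*First phase.* Start from any assignment $a$. While $\Phi(a)\ge2K^3$, call Proposition 1 with $w=p_a$ and $\theta=\Phi(a)/(8n)$, and replace $a$ by $a\triangle Z$.

Every cycle of $a\triangle a^*$ has $in_k\le n$ for all $k$. By Proposition 2(iii), one of these at most $n$ cycles has weight at most $-\theta$. So the call succeeds if $a^*$ exists.

By Proposition 2(i), each step multiplies $\Phi$ by at most $1-\frac1{32n^2}$. Initially $\Phi\le K\beta^{n^2}\le Ke^{n/32}$. The phase therefore ends after $O(n^3)$ steps.

*Second phase.* Put $F=4K^3$. We continue while $val(a,d)>D$, and maintain $\Phi(a)<F$ at the start of each step. Progress is measured by

$$\rho(a)=\frac{val(a,d)-D}{F-\Phi(a)}>0.$$

Let $d_a$ give weight $d_e$ to an arc $e\notin a$ and weight $-d_e$ to an arc $e\in a$. Call Proposition 1 with

$$w=\frac{d_a}{\rho(a)}+p_a,\qquad\theta=\frac F{16n},$$

and replace $a$ by $a'=a\triangle Z$.

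If $a^*$ exists, then $val(a^*,d)\le D$, so the cycles $Z_i$ of $a\triangle a^*$ satisfy

$$\sum_iw(Z_i)\le-(F-\Phi(a))+\sum_ip_a(Z_i).$$

If $\Phi(a)<F/2$, the right side is at most $-F/2+F/32$ by Proposition 2(ii). Otherwise it is at most $-3F/32$ by Proposition 2(iii). In both cases it is at most $-F/16$, so the call succeeds.

By Proposition 2(i), the new assignment satisfies

$$\frac{val(a',d)-D}{\rho(a)}=F-\Phi(a)+w(Z)-p_a(Z)\le F-\Phi(a')-\frac F{64n^2}.\tag{3}$$

Suppose that $val(a',d)>D$. The left side of (3) is then positive, so $\Phi(a')<F$ and the invariant is maintained. Dividing (3) by $F-\Phi(a')\le F$ gives

$$\rho(a')\le\left(1-\frac1{64n^2}\right)\rho(a).$$

At the start of the phase, $\rho\le n\max_e|d_e|+|D|$. As long as the phase continues, integrality gives $\rho\ge1/F$. The number of steps is thus polynomial in $N$. All weights are recomputed from the current assignment and have polynomial length.

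*Cost of the result.* An assignment with $\Phi<F$ has $L_k\le\log_\beta F\le32n\log_2F$ for all $k$. The returned assignment either has $\Phi<F$ or is one step away from such an assignment, and a step increases $L_k$ by at most $2n$. By (1), its cost in scenario $k$ is at most

$$(32\log_2F+3)\,b_k=(96\log_2K+67)\,b_k.\qquad\square$$

### 4.2 Approximation of MIN-MAX ASSIGNMENT

**Theorem 2.** MIN-MAX ASSIGNMENT *is approximable within $O(\log K)$ in deterministic time $K^{O(K)}N^{O(1)}$.*

**Proof.** Compute an optimal assignment for the cost $c^1+\dots+c^K$, and let $A$ be its value. If $A=0$, return it. Otherwise $0<A/K\le opt\le A$.

Apply Theorem 1 with $d=0$, $D=0$ and all budgets equal to $2^iA/K$, for $i=0,\dots,\lceil\log_2K\rceil$. Return the best assignment found. One of these budgets lies between $opt$ and $2\,opt$. The corresponding run returns an assignment of value at most $(192\log_2K+134)\,opt$. □

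### 4.3 Approximation of MIN-MAX REGRET ASSIGNMENT

**Theorem 3.** MIN-MAX REGRET ASSIGNMENT *is approximable within $O(\log K)$ in deterministic time $K^{O(K)}N^{O(1)}$.*

**Proof.** For each scenario $k$, the Hungarian method gives integer vertex potentials $u^k$ with two properties: $u^k_i+u^k_j\le c^k_{ij}$ on every edge, and their sum is the optimal value of the scenario.

The reduced costs $\bar c^k_{ij}=c^k_{ij}-u^k_i-u^k_j$ are therefore nonnegative integers. An assignment covers each vertex once, so

$$val(a,\bar c^k)=val(a,c^k)-\min_{a'}val(a',c^k).$$

Hence $R_{max}(a)=\max_k val(a,\bar c^k)$, and Theorem 2 applies. □

## 5 General case

In a nonbipartite graph, an alternating closed walk need not decompose into alternating cycles, so Proposition 1 does not carry over. We round a linear relaxation instead (Section 5.1), and then examine the limits of this relaxation (Section 5.2).

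### 5.1 Approximation of MIN-MAX PERFECT MATCHING

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We use the following classical facts [9, 15].

1. The convex hull $\mathcal P$ of the perfect matchings is defined by $x\ge0$, by $x(\delta(\{v\}))=1$ for all $v\in V$, and by $x(\delta(S))\ge1$ for all sets $S$ of odd size. These constraints can be separated in polynomial time.

2. For any edge weights $w$, the minimum weight of a perfect matching equals the optimal value of the program

$$\max\sum_{|S|\text{ odd}}y_S\quad\text{s.t.}\quad\sum_{S:\,e\in\delta(S)}y_S\le w_e\ \ (e\in E),\qquad y_S\ge0\ \ (|S|\ge3).\tag{4}$$

3. Program (4) has an optimal solution whose support is laminar.

For a feasible solution $y$ of (4), put $\lambda_e=\sum_{S:\,e\in\delta(S)}y_S$ and $\nu=\sum_Sy_S$. We call $(\lambda,\nu)$ the *certificate* of $y$. By fact 1,

$$\nu\le\sum_{e\in E}\lambda_ex_e\qquad\text{for all }x\in\mathcal P.\tag{5}$$

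There may be $2^{\Omega(n^2)}$ weight vectors with entries $0$ and $1$, but far fewer certificates suffice for all of them.

**Proposition 3.** *There is a set $\mathcal C$ of at most $n^{10n}$ certificates, each with $\lambda_e\le1$ for all $e$, such that for every $w\in\{0,1\}^E$ some optimal solution of (4) has its certificate in $\mathcal C$.*

**Proof.** Fix $w$. Let $\mathcal L$ consist of a laminar optimal support and all singletons. Then $|\mathcal L|\le2n-1$. Restricting (4) to the variables in $\mathcal L$ does not change its optimal value.

The optimal face of the restricted program contains a minimal face of its polyhedron. This minimal face is the solution set of at most $|\mathcal L|$ constraints taken with equality. It is a translate of the lineality space, so every $\lambda_e$ is constant on it. The value $\nu$ is also constant on it, by optimality. Put this certificate in $\mathcal C$. It satisfies $\lambda\le w\le1$, and it is determined by $\mathcal L$ and the chosen equations.

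The family $\mathcal L$ is described by the parent pointers of its inclusion forest, so there are at most $(2n)^{2n}$ choices for it. Each equation has the form $\lambda_e=0$, $\lambda_e=1$, or $y_S=0$ with $|S|\ge3$. Given $\mathcal L$, there are at most $n^2$ such equations, and hence at most $(2n^2)^{2n}$ lists of at most $2n$ of them. Altogether, $|\mathcal C|\le(4n^3)^{2n}\le n^{10n}$. □

**Proposition 4.** *Let $x\in\mathcal P$ and $\alpha>0$. Let $H$ contain each edge $e$ independently with probability $\min\{1,\alpha x_e\}$. With probability at least $3/4$, some perfect matching has at most $11n\ln n/\alpha$ edges outside $H$.*

**Proof.** Put $\tau=11n\ln n/\alpha$. Consider a certificate $(\lambda,\nu)\in\mathcal C$ with $\nu>\tau$, and let $E_\lambda=\{e:\lambda_e>0\}$. By (5) and $\lambda\le1$, we have $x(E_\lambda)\ge\nu>\tau$. Hence

$$\Pr[H\cap E_\lambda=\emptyset]\le e^{-\alpha x(E_\lambda)}\le n^{-11n}.$$

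By Proposition 3, with probability at least $1-n^{-n}\ge3/4$, the set $H$ meets $E_\lambda$ for every such certificate.

Suppose that this event occurs. Let $w_e=0$ for $e\in H$ and $w_e=1$ otherwise, and take an optimal certificate $(\lambda,\nu)\in\mathcal C$ for $w$. Since $\lambda\le w$, the set $E_\lambda$ is disjoint from $H$. So $\nu\le\tau$. By fact 2, $\nu$ is the minimum number of edges outside $H$ in a perfect matching. □

**Theorem 4.** *There is a randomized algorithm for* MIN-MAX PERFECT MATCHING *that runs in expected polynomial time and always returns a perfect matching of value at most*

$$\left(13\left\lceil\sqrt{n\ln n}\,\right\rceil+\log_2K+2\right)opt.$$

**Proof.** Let $T^*$ be the smallest $T$ for which the following system is feasible:

$$x\in\mathcal P,\qquad\sum_ec^k_ex_e\le T\ \ (k=1,\dots,K),\qquad x_e=0\ \text{ if }\max_kc^k_e>T.\tag{6}$$

An optimal matching shows that $T^*\le opt$. The set of allowed edges takes at most $|E|$ nonempty values. So $T^*$ and a corresponding $x$ are found by solving at most $|E|$ linear programs, which takes polynomial time by fact 1 and the ellipsoid method.

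Delete the edges with $x_e=0$. The vector $x$ lies in the perfect matching polytope of the remaining graph. If $T^*=0$, any perfect matching of this graph is optimal. Otherwise divide all costs by $T^*$. Every cost is now in $[0,1]$, and $\sum_ec^k_ex_e\le1$ for all $k$.

Put $\alpha=\lceil\sqrt{n\ln n}\,\rceil$ and draw $H$ as in Proposition 4. Compute a perfect matching $a$ of the remaining graph with the fewest edges outside $H$. With probability at least $3/4$, we have $|a\setminus H|\le11\alpha$.

Since $2^t\le1+t$ on $[0,1]$, each scenario satisfies

$$\mathbb E\left[2^{val(H,c^k)}\right]\le\prod_e(1+\alpha x_ec^k_e)\le e^\alpha\le4^\alpha.$$

By Markov's inequality, $val(H,c^k)>2\alpha+\log_2(4K)$ has probability at most $1/(4K)$. Thus, with probability at least $1/2$, all scenarios satisfy

$$val(a,c^k)\le val(H,c^k)+|a\setminus H|\le13\alpha+\log_2K+2.$$

This inequality can be checked, and we repeat the sampling until it holds. □

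### 5.2 Limits of the relaxation

Theorem 4 compares its solution with $T^*$. The usual example of parallel paths, translated to assignments as in [1], limits what any such comparison can give.

**Proposition 5.** *For infinitely many $n$, there is a bipartite instance with $n$ vertices, $O(\sqrt n)$ scenarios and costs in $\{0,1\}$ for which $opt\ge\sqrt{n/2}\;T^*$ and $T^*>0$.*

**Proof.** For $q\ge2$, join two vertices by $q$ internally disjoint paths, each with $2q-1$ edges. The graph is bipartite and has $n=2+q(2q-2)\le2q^2$ vertices. In scenario $k$, the $q$ edges in odd positions on path $k$ have cost $1$, and all other edges have cost $0$.

A perfect matching takes the odd edges of exactly one path and the even edges of all the others. Hence $opt=q$. The average of the $q$ perfect matchings satisfies (6) with $T=1$. No smaller $T$ is feasible, since every perfect matching uses an edge of cost $1$. □

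When $K$ is polynomial in $n$, the guarantee of Theorem 4 is therefore within a factor $O(\sqrt{\log n})$ of the worst-case gap of (6).

## 6 Conclusions

A logarithmic ratio for min-max and min-max regret assignment can be reached without putting the number of scenarios in the exponent of the input length. One further cost can be bounded exactly. In arbitrary graphs, the linear relaxation of the min-max problem can be rounded to a perfect matching with a loss close to its gap, provided that $K$ is polynomial in $n$.

We leave three questions open. The first is whether MIN-MAX ASSIGNMENT has a constant ratio, or an approximation scheme, in time $f(K,\varepsilon)N^{O(1)}$. The second is whether MIN-MAX PERFECT MATCHING in arbitrary graphs has a polylogarithmic ratio in polynomial time. By Proposition 5, this requires a stronger lower bound than $T^*$. The third concerns regret in nonbipartite graphs. There the optimal dual solutions involve odd sets, so the proof of Theorem 3 no longer expresses regret by nonnegative edge costs.
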